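# Sharp posterior truncation levels for beta two-parameter and Pitman–Yor processes with hyperpriors in finite normal mixture problems

Claude

*Autonomous unpublished manuscript*

## Summary

The blocked Gibbs sampler keeps $N$ terms of a stick-breaking prior and gives the last term all the remaining mass. We determine how large $N$ must be for the posterior of the stick-breaking parameter and the latent means to approach the exact posterior in total variation. The $n$ observations come from an $m$-component normal mean mixture with known variance, the reference distribution $H$ satisfies mild conditions, and $N/\log n\to\infty$. For the process $\mathscr B(\alpha,1,H)$ with a gamma prior of shape $\nu$ on $\alpha$, the error vanishes if and only if $N$ grows faster than $n^{1/(2\nu)}(\log n)^{-1-(m-1)/\nu}$. For the Pitman–Yor process with fixed strength $\theta>0$, a uniform prior on the discount and compactly supported $H$, the critical level is polynomial when $\theta<m$. When $\theta>m$, it is $\log N$ that must grow faster than $n^{(\theta-m)/(2m)}(\log n)^{1/m}$. Well below these levels the two posteriors are asymptotically singular, and truncation sends the discount to one instead of zero. The cause is the treatment of the last term. Changing its update makes every level with $N/\log n\to\infty$ sufficient, whereas no approximation with $o(\log n)$ atoms is accurate.

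*Some key words:* Blocked Gibbs sampler; Hyperprior; Marginal likelihood; Normal mean mixture; Number of clusters; Stick-breaking; Truncation error.

## 1. Introduction

### 1·1. *Stick-breaking hierarchical models*

This paper concerns the accuracy of truncation in the normal mean mixture model

$$
(X_i\mid Y_i)\sim \mathscr N_d(Y_i,I),\qquad Y_i=Z_{K_i},\qquad (K_i\mid p)\sim\sum_k p_k\delta_k\qquad(i=1,\ldots,n). \tag{1}
$$

The atoms $Z_k$ are independent with distribution $H$, and are independent of the weights

$$
p_k=V_k\prod_{j<k}(1-V_j),\qquad (V_k\mid a)\sim \mathrm{Be}(a,b_k), \tag{2}
$$

where the sticks $V_k$ are independent given $a$. The mixing distribution is $P=\sum p_k\delta_{Z_k}$. We study two priors.

*Model B.* Here $a=\alpha\sim\mathrm{Ga}(\nu,\nu')$, with shape $\nu$ and rate $\nu'$, and $b_k=1$. This is the beta two-parameter process $\mathscr B(\alpha,1,H)$ with a gamma hyperprior, which Ishwaran & Zarepour (2000) suggested for finite mixture modelling.

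*Model PY.* Here $a=1-\sigma$ and $b_k=\theta+k\sigma$, where $\theta>0$ is fixed and the discount $\sigma$ is uniform on $(0,1)$. This is the process of Pitman & Yor (1997) with an unknown discount.

The truncation of Ishwaran & Zarepour (2000) and Ishwaran & James (2001) sets $V_N=1$. We write $\pi_N$ for the joint law of the truncated model and $\pi_\infty$ for that of the exact model.

### 1·2. *Prior accuracy and posterior accuracy*

The level $N$ is usually justified by a prior calculation. The two laws of $(a,Y_1,\ldots,Y_n)$ differ in total variation by at most

$$
\pi_\infty\Big(\max_i K_i\ge N\Big)\le E\min\Big(1,\;n\prod_{k<N}\frac{b_k}{a+b_k}\Big). \tag{3}
$$

This tends to zero in Model B if $N/\log n\to\infty$, and in Model PY if $\log N/\log n\to\infty$. Prior errors have been studied further by Campbell et al. (2019) and Arbel, De Blasi & Prünster (2019). Griffin (2016) chooses the level adaptively, and Li & Campbell (2021) give computable posterior bounds for truncated completely random measures.

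The closest earlier result is Theorem 6 of Ascolani (2026). For a Dirichlet process with fixed concentration and data from a finite location mixture, it shows that a multiple of $\log n$ terms reproduces the posterior of the labels $K_i$, and that this order is needed when the concentration is large enough. That paper lists hyperpriors and other stick-breaking priors as open directions. We show that with both present the required level can be polynomial or even exponential in $n$, although the exact posterior still uses only of order $\log n$ labels.

The mechanism is simple. To fit a finite mixture, the exact model must break off almost all of the remaining mass at some stage, which has polynomially small probability. The truncated model has a second option. It can make $a$ so small that nearly all sticks are negligible, and let the last atom serve as a mixture component with nothing left behind it. We find the marginal likelihood of each option up to constant factors in probability, and the critical level is where they balance.

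Comparing prior masses in this way goes back to Rousseau & Mengersen (2011), and is also the method of Ascolani (2026). The additional difficulty here is that the estimates must be uniform in $N$ and as $a\to0$.

Section 2 states the results. Section 3 reduces posterior statements to prior ones, § 4 gives the prior estimates and completes the proofs, and § 5 discusses their scope.

## 2. Adequate truncation levels

### 2·1. *Assumptions and notation*

Throughout, the data are independent with density $f_0=\sum_{j=1}^m w_j\phi(\cdot-z_j)$, where $\phi$ is the standard normal density on $\Re^d$, the $z_j$ are distinct and the $w_j$ are positive. The distribution $H$ has a bounded density which is continuous and positive at each $z_j$. In Model B it has a finite second moment, so it may be normal. In Model PY it has bounded support.

The level $N$ depends on $n$, and limits of posterior quantities are in probability under $f_0$. Let $\Delta_N$ be the total variation distance between the laws of $(a,Y_1,\ldots,Y_n)$ under $\pi_N(\cdot\mid X)$ and $\pi_\infty(\cdot\mid X)$. Let $T_n$ be the number of distinct $Y_i$. We say that a variable is *of order* $r_n$ under a posterior if, for every $A_n\to\infty$, it lies in $[r_n/A_n,\,A_nr_n]$ with posterior probability tending to one.

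Put $\lambda_k(y)=\log(1+1/y)$ in Model B and $\lambda_k(y)=\log\{1+1/(ky)\}$ in Model PY, and define

$$
\Lambda(y)=\sum_{k=1}^N\lambda_k(y),\qquad \Lambda=\Lambda(n^{-1/2}). \tag{4}
$$

Write $\asymp$ for equality up to constant factors. In Model B we have $\Lambda\asymp N\log n$. In Model PY, splitting the sum at $k=1/y$ gives

$$
\Lambda(y)\asymp\min(N,1/y)\{1+|\log(Ny)|\}\qquad(0<y\le1). \tag{5}
$$

### 2·2. *The best attainable level*

**Theorem 1.** *The following hold in Models B and PY.*

(a) *If $N/\log n\to\infty$, then $\pi_\infty(\max_iK_i<N\mid X)\to1$.*

(b) *Under the exact posterior, $T_n$ is of order $\log n$.*

(c) *In Model B, $\alpha$ is of order one under the exact posterior. In Model PY, $\pi_\infty(\sigma>A_n/\log n\mid X)\to0$ for every $A_n\to\infty$.*

By (b), every approximation with $o(\log n)$ atoms has total variation error tending to one. By (a), the approximation $\pi_\infty(\cdot\mid X,\max_iK_i\le N)$ has vanishing error whenever $N/\log n\to\infty$.

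A small change to the blocked Gibbs sampler targets this approximation. If $n_k$ observations have label $k$, draw

$$
V_k\sim\mathrm{Be}\Big(a+n_k,\;b_k+\sum_{j>k}n_j\Big)\qquad(k=1,\ldots,N),
$$

so that $V_N$ is drawn like any other stick. Update $a$ given all $N$ sticks, and draw $K_i$ with probabilities proportional to $p_k\phi(X_i-Z_k)$ for $k\le N$. Restricting the labels instead of altering the prior is not a new device. It appears in variational methods (Teh, Kurihara & Welling, 2008) and, with a random level, in slice sampling (Kalli, Griffin & Walker, 2011). The next two theorems show how much it matters.

### 2·3. *The beta two-parameter process*

**Theorem 2.** *In Model B, let $N/\log n\to\infty$ and put*

$$
N^*=n^{1/(2\nu)}(\log n)^{-1-(m-1)/\nu}.
$$

*Then $\Delta_N\to0$ if and only if $N/N^*\to\infty$. If $N/N^*\to0$, then $\Delta_N\to1$, and under the truncated posterior $\alpha$ is of order $1/(N\log n)$ and $T_n$ is of order one.*

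Between $\log n$ and $N^*$, therefore, the prior error (3) vanishes while the posterior error is as large as it can be. Ishwaran & Zarepour (2000) favoured this process for finite mixtures because it produced few distinct values. In large samples a bounded number of distinct values is a property of the truncation, and the process itself does not have it. See Miller & Harrison (2014) for earlier inconsistency results on the number of clusters.

### 2·4. *The Pitman–Yor process*

**Theorem 3.** *In Model PY, let $N/\log n\to\infty$. Then $\Delta_N\to0$ if and only if*

$$
\frac{\Lambda^m}{n^{\theta/2}\log n}\to\infty .
$$

*If this ratio tends to zero, then $\Delta_N\to1$, and under the truncated posterior $1-\sigma$ is of order $1/\Lambda$ and $T_n$ is of order $\Lambda(1/n)/\Lambda$.*

By (5), the condition for $\Delta_N\to0$ is

$$
\frac{N}{n^{\theta/(2m)}(\log n)^{1/m-1}}\to\infty\quad(\theta<m),\qquad
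\frac{\log N}{n^{(\theta-m)/(2m)}(\log n)^{1/m}}\to\infty\quad(\theta>m).
$$

When the ratio tends to zero, $T_n$ is of order one if $\theta<m$, and of order $n^{1/2}$ if $N\ge n^2$.

For example, let the data be standard normal and take $\theta=3$ and $N=\lceil e^n\rceil$. The prior error vanishes. Yet the truncated posterior has $\sigma\to1$ and of order $n^{1/2}$ clusters, while the exact posterior has $\sigma\to0$ and of order $\log n$ clusters.

## 3. From prior probabilities to posterior probabilities

### 3·1. *A transfer lemma*

Put $t=n^{-1/2}$ and take $n$ large. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, $N$ or $a$. Expectation under the true law is written $E_0$.

Choose $r\in(0,1]$ so that the balls $B_j$ of radius $r$ about the $z_j$ are disjoint. Define $q(y)=\min(r^2,\min_j|y-z_j|^2)$, $q_k=q(Z_k)$ and

$$
D=D(P)=\max\Big\{\int q\,dP,\ \max_j|P(B_j)-w_j|,\ \max_j\Big|\int_{B_j}(y-z_j)\,dP\Big|\Big\}.
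$$

Discrepancies of this form appear in Gassiat & van Handel (2014). Since $H$ has a bounded density, $E(q_k^{-1/4})<\infty$. For constants $u_k\ge0$, Jensen's inequality then gives

$$
E\Big\{\Big(\sum u_kq_k\Big)^{-\gamma}\Big\}\le C\Big(\sum u_k\Big)^{-\gamma}\qquad(0<\gamma\le\tfrac14). \tag{6}
$$

Let $\xi(y)=\exp(|y-z_1|^2/2)$ and fix a large constant $C_0$. Let $S_n$ be the event that $P=\sum_j w_j'\delta_{z_j'}+P'$ for a nonnegative measure $P'$, with $|w_j'-w_j|$, $|z_j'-z_j|$ and $\int\xi\,dP'$ all at most $C_0t$.

**Lemma 1.** *Let $\pi=\pi_N$, where $N\le\infty$ may depend on $n$. Suppose that $\zeta_n\ge n^{-C}$ and*

$$
\pi(S_n)\ge c\zeta_n,\qquad \pi(D\le Mt)\le CM^C\zeta_n\quad(1\le M\le\log n). \tag{7}
$$

(a) *If $F_n$ is determined by $(a,V,Z,K)$ and $\pi(F_n,\,D\le Mt)=o(\zeta_n)$ for each fixed $M$, then $\pi(F_n\mid X)\to0$.*

(b) *If $F_n\subset S_n$ is determined by $(a,V,Z)$ and $\pi(F_n)\ge c\zeta_n$, then $1/\pi(F_n\mid X)=O_p(1)$.*

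*Proof.* The posterior is proportional to

$$
\mathscr M(F)=\int_F\prod_i\frac{\phi(X_i-Y_i)}{f_0(X_i)}\,d\pi ,
$$

where the integral is over the unobserved variables. For any set $\mathscr X$ of samples, Fubini's theorem gives

$$
E_0\{1(X\in\mathscr X)\mathscr M(F)\}=\pi(F,\,X\in\mathscr X). \tag{8}
$$

We first bound $\mathscr M$ from below, as in Ghosal, Ghosh & van der Vaart (2000). Let $f_P=\phi*P$ and $\chi=f_P(X_1)/f_0(X_1)$. The $L^2(f_0)$ norm of $\phi(\cdot-y)/f_0$ is at most $w_1^{-1/2}\xi(y)$. Hence on $S_n$ we have $E_0(\chi-1)^2\le Ct^2$ and

$$
-Ct(1+|X_1|)\le\log\chi\le\chi-1,
$$

so that $E_0(\log^2\chi)\le Ct^2$. Also

$$
0\le-E_0(\log\chi)=E_0(\chi-1-\log\chi)\le E_0\{(\chi-1)\log\chi\}\le Ct^2 .
$$

The loglikelihood ratio of the whole sample is therefore bounded in mean absolute value, uniformly on $S_n$. By Jensen's inequality, $\pi(F_n)/\mathscr M(F_n)=O_p(1)$ for the events in (b), and in particular for $S_n$.

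For the upper bound we construct a bounded vector function $g$ such that

$$
D(P)\le C\Big|\int g\,(f_P-f_0)\Big|. \tag{9}
$$

Constants, and polynomials multiplied by a spherical normal density of variance at least two, have the form $g*\phi$ with $g$ bounded. On expanding the product, so does

$$
\prod_{j=1}^m\big[1-\exp\{-|y-z_j|^2/(4m)\}\big].
$$

This function vanishes at the $z_j$ and is at least $cq(y)$, so it controls $\int q\,dP$. Next let $\psi_0$ be $1_{B_j}(y)$ or a coordinate of $(y-z_j)1_{B_j}(y)$. By Hermite interpolation, some polynomial multiple $\psi$ of $e^{-|y|^2/4}$ agrees with $\psi_0$ in value and gradient at $z_1,\ldots,z_m$. Then $|\psi-\psi_0|\le Cq$, and (9) follows.

Let $\mathscr X$ be the set on which $|n^{-1}\sum g(X_i)-\int gf_0|\le M't$. Its true probability is at least $1-C/M'^2$. By (9) and Hoeffding's inequality, its probability under $f_P$ is at most $C'\exp(-cnD^2)$, where $C'$ depends on $M'$. Thus (7) and (8) give, for integer $M$,

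$$
E_0\{1(X\in\mathscr X)\mathscr M(D>Mt)\}\le C'\Big\{C\zeta_n\sum_{j\ge M}(j+1)^Ce^{-cj^2}+e^{-c\log^2n}\Big\}.
$$

Hence $\mathscr M(D>Mt)/\zeta_n\to0$ in probability as $n\to\infty$ and then $M\to\infty$. On $\{D\le Mt\}$, apply (8) with no restriction on the sample. It follows that the total mass of $\mathscr M$ is $O_p(\zeta_n)$, and that $\mathscr M(F_n)=o_p(\zeta_n)$ in case (a). Together with the lower bound, this proves both parts. □

### 3·2. *Leading atoms*

Put $\kappa=md+m-1$ and $Q_k=\sum_{j\ge k}p_jq_j/\sum_{j\ge k}p_j$. The variable $Q_k$ involves only sticks and atoms with labels at least $k$. Given $\delta>0$, $x>0$ and labels $l=(l_1<\ldots<l_m)$ not exceeding $N$, define

$$
J_l=\Big\{\sum_{k<l_m,\ k\notin l}V_kq_k\le x\Big\},\qquad
I_k=\{V_k\ge\delta,\ (1-V_k)Q_{k+1}\le x\}\quad(k<N),
$$

and let $I_N$ be the sure event. For $k<N$, let $h_k=h_k(a)$ bound both $\mathrm{pr}(V_k\ge\delta\mid a)$ and the conditional density of $V_k$ on $[\delta,1-\delta]$.

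**Lemma 2.** *For each $A>0$ there are $\delta\in(0,\frac12)$ and $C$ with the following property. For all small $s$ and all $N\le\infty$, the event $\{D\le s\}$ is covered by an event of probability at most $Cs^A$ and by events $\Omega_l$ on which $p_{l_1},\ldots,p_{l_m}\ge\delta$. With $x=s/\delta$,*

$$
\pi_N(\Omega_l\cap F_l)\le Cs^\kappa E\{h_{l_1}\cdots h_{l_{m-1}}1(J_l\cap I_{l_m}\cap F_l)\} \tag{10}
$$

*for every event $F_l$ determined by $a$ and the sticks other than $V_{l_1},\ldots,V_{l_{m-1}}$.*

*Proof.* Put $w=\min_jw_j/4$ and $\eta=w^{m+1}/(2\,m!)$. Call an atom light if its weight is below $\delta$, and heavy otherwise.

If the light atoms have total mass above $\eta$, they contain $\lfloor\eta/(2\delta)\rfloor$ disjoint groups, each with mass in $[\delta,2\delta)$. Given the weights, (6) shows that each group has $\sum p_kq_k\le s$ with probability at most $C(s/\delta)^{1/4}$, independently of the others. Choose $\delta$ so that there are at least $4A$ groups. This part of $\{D\le s\}$ then has probability at most $Cs^A$.

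On the rest of $\{D\le s\}$, the heavy atoms in each ball have mass at least $w$. Let $\Omega_l$ be the part on which $l$ lists the labels of the first heavy atom of each ball. The mass remaining before any label $k\le l_m$ is at least $\delta$, so $\int q\,dP\le s$ implies $J_l\cap I_{l_m}$. Also $V_{l_j}\in[\delta,1-\delta]$ for $j<m$. At the cost of a factor $m!$, suppose that $Z_{l_j}\in B_j$ for each $j$.

Condition on $a$ and on all sticks and atoms except $V_{l_1},\ldots,V_{l_{m-1}}$ and $Z_{l_1},\ldots,Z_{l_m}$. This determines $J_l$, $I_{l_m}$ and $F_l$. Put $u_j=\prod_{i\le j}(1-V_{l_i})$ for $0\le j<m$, and let $c_k$ be the product of $1-V_i$ over the conditioned sticks with $i<k$. Then $p_{l_j}=c_{l_j}(u_{j-1}-u_j)$ for $j<m$. Every other weight is $p_k=c_kV_ku_j$, where $j$ is the number of $l_1,\ldots,l_{m-1}$ below $k$. Therefore

$$
\{P(B_1),\ldots,P(B_m)\}^{\mathrm T}=\Gamma\,(u_0,\ldots,u_{m-1})^{\mathrm T},
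$$

where the matrix $\Gamma$ is fixed by the conditioning and has entries in $[-1,1]$.

Suppose that some value of the free variables realises $\Omega_l$. The heavy atoms in $B_m$ have labels at least $l_m$, so the $u_j$, the $c_{l_j}$ and the diagonal entries of $\Gamma$ are all at least $w$. Entries below the diagonal come only from light atoms, and are at most $\eta/w$. Thus $\det\Gamma\ge w^m-m!\,\eta/w=w^m/2$, and $\Gamma^{-1}$ is bounded.

The constraints $|P(B_j)-w_j|\le s$ now confine each $V_{l_j}=1-u_j/u_{j-1}$, for $j<m$, to a fixed interval of length $Cs$. Given these sticks, the last constraints in $D\le s$ confine each $Z_{l_j}$ to a ball of radius $s/\delta$. Multiplying the probabilities gives (10). □

## 4. Prior probabilities near a finite mixture

### 4·1. *Estimates for the sticks*

In this subsection probabilities are conditional on $a$, and $V_k$ denotes an untruncated stick. Put $\bar a=\min(a,1)$. Let $b=1$ in Model B and $b=\theta$ in Model PY, so that $b_k\ge b$.

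For $a\le1$ the normalising constant of the $\mathrm{Be}(a,b_k)$ density is at most $Ca(1+b_k)$, and in Model B it equals $a$ for all $a$. We may therefore take

$$
h_k=Ca\quad\text{in Model B},\qquad h_k=Cae^{-ck\sigma}\quad\text{in Model PY}. \tag{11}
$$

**Lemma 3.** *For $0\le v\le\frac12$, $0<\gamma\le b_k$ and $y,z>0$,*

$$
\mathrm{pr}(1-V_k\le z\mid V_k\ge v)\le2(1+a)(2z)^\gamma, \tag{12}
$$

$$
E\min(1,V_k/y)\le Ca\lambda_k(y)\qquad(a\le\tfrac12), \tag{13}
$$

$$
E\exp(-V_kq_k/y)\le\exp\{-c\bar a\lambda_k(y)\}. \tag{14}
$$

*Proof.* In (12) it is enough to take $z\le\frac12$ and $v=\frac12$. If $a\le1$, the density of $1-V_k$ at $u\le\frac12$ is proportional to $u^{b_k-1}$ times a factor in $[1,2]$. If $a>1$, then $b_k=1$ and the conditional probability is at most $2az$. Both cases give (12).

For the other bounds, put $a'=a+b_k\ge1$ and use

$$
E\{(1+uV_k)^{-a'}\}=(1+u)^{-a},\qquad e^{-z}\le(1+z/a')^{-a'}\le(1+z)^{-1}.
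$$

With $u=1/(a'y)$, these give $E\min(1,V_k/y)\le2a\log(1+u)$. This implies (13), since $a'\ge k/2$ in Model PY when $a\le\frac12$.

For $a\le1$ they also give

$$
E\exp(-V_kq_k/y)\le E\{(1+uq_k)^{-a}\}\le[E\{(1+uq_k)^{-1}\}]^a\le(1+u)^{-ca}.
$$

The last step holds because $-\log E\{(1+uq_k)^{-1}\}/\log(1+u)$ is positive and continuous, tends to $E(q_k)$ at zero, and has lower limit at least $\frac14$ at infinity. Now (14) follows from $a'\le2$ in Model B and $a'\le(1+\theta)k$ in Model PY. The case $a>1$ follows from $a=1$ by stochastic ordering. □

By Markov's inequality, for any finite set $\mathscr K$ of labels,

$$
\mathrm{pr}\Big(\sum_{k\in\mathscr K}V_kq_k\le z\Big)\le\exp\Big\{\frac zy-c\bar a\sum_{k\in\mathscr K}\lambda_k(y)\Big\}. \tag{15}
$$

We use two consequences of the concavity of $\log(1+u)$. First, $\Lambda(My)\ge\Lambda(y)/M$ for $M\ge1$. Secondly, for large $N$, deleting at most $m+1$ terms from $\Lambda(y)$ changes it by at most a constant factor.

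We also need a moment of $1/Q_{k+1}$ of order greater than $b$. Fix an integer $L$ and a number $\beta$ with $\beta/L\le\frac14$ and $\beta(L-1)/L<b<\beta$. Divide the labels after $k$ into consecutive blocks, each ending as soon as the sum of its untruncated sticks reaches $\frac12$. Let $G_k$ be the event that the $L$th block ends before label $N$. It has probability one when $N=\infty$.

Let $\rho_i$ be the product of $1-V_j$ over block $i$. Then $\rho_i\le e^{-1/2}$ and $\rho_i\ge(1-V)/2$, where $V$ is the last stick of the block. Given its label and the earlier sticks, $V$ is a beta variable conditioned to exceed a number $v\le\frac12$. By (12),

$$
E(\rho_i^{-\gamma}\mid\text{earlier blocks})\le C(1+a) \tag{16}
$$

for fixed $\gamma<b$. The same holds for $\gamma=\theta+\frac14$ in Model PY when $\sigma\ge\frac12$.

On $G_k$, block $i\le L$ contributes $\rho_1\cdots\rho_{i-1}W_i$ to $Q_{k+1}$, where $W_i$ is a combination of the $q_j$ in that block with total weight $1-\rho_i$. Hence

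$$
Q_{k+1}^{-\beta}\le\prod_{i=1}^L(\rho_1\cdots\rho_{i-1}W_i)^{-\beta/L}.
$$

Given the sticks, the $W_i$ are independent. Applying (6) and (16), and then (12), we obtain

$$
E(Q_{k+1}^{-\beta};G_k)\le C(1+a)^L,\qquad
\mathrm{pr}(I_k\cap G_k)\le C(1+a)^{L+1}h_kx^{\min(b_k,\beta)}. \tag{17}
$$

### 4·2. *Lower bounds*

From now on either $N=\infty$ or $N/\log n\to\infty$. Define $\varepsilon_\infty=0$ and

$$
\begin{aligned}
&\varepsilon=n^{-1/2}, &&\varepsilon_N=N^{-\nu}(\log n)^{-\omega}, &&\omega=\nu+m-1 &&\text{in Model B},\\
&\varepsilon=n^{-\theta/2}/\log n,\quad &&\varepsilon_N=\Lambda^{-\omega}, &&\omega=m &&\text{in Model PY}.
\end{aligned}
$$

The numbers $\varepsilon$ and $\varepsilon_N$ measure the two options described in § 1·2.

**Lemma 4.** *We have $\pi_N(S_n)\ge ct^\kappa\varepsilon$. For finite $N$, also $\pi_N(S_n,\,a\le1/\Lambda)\ge ct^\kappa\varepsilon_N$.*

*Proof.* For labels $l$, consider the conditions

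$$
|Z_{l_j}-z_j|\le t\quad(j\le m),\qquad\Big|V_{l_j}-\frac{w_j}{w_j+\ldots+w_m}\Big|\le t\quad(j<m). \tag{18}
$$

For the first bound take $l=(1,\ldots,m)$, with $a\in[1,2]$ in Model B and $\sigma\le1/\log n$ in Model PY, and require $1-V_m\le t$. Together with (18), these conditions have probability at least $ct^\kappa\varepsilon$. They imply $S_n$ provided that $\xi$ has bounded mean under the normalised remainder of $P$. In Model PY this is automatic. In Model B that mean is at most

$$
\sum_{k>m}\xi(Z_k)\prod_{m<j<k}(1-V_j).
$$

When $a=1$ the series is almost surely finite, by the strong law and $E\log\xi(Z_k)<\infty$. It is stochastically smaller for larger $a$. It is therefore below a fixed constant with probability at least $\frac12$.

For the second bound take $l_m=N$ and $a\le c_1/\Lambda$, and require (18) together with

$$
\sum_{k<N,\ k\notin l}V_k\xi(Z_k)\le t .
$$

These conditions imply $S_n$. By (13), the last one fails with probability at most

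$$
\sum_{k<N}E\min\{1,V_k\xi(Z_k)/t\}\le Ca\Lambda\le\tfrac12,
$$

if $c_1\le1$ is small enough. In Model B, (18) has conditional probability at least $ct^\kappa a^{m-1}$, and the $\binom{N-1}{m-1}$ choices of $l$ give disjoint events. In Model PY the same bound holds for the single choice $l=(1,\ldots,m-1,N)$. Integrating over $a\le c_1/\Lambda$ completes the proof. □

### 4·3. *Upper bounds*

Apply Lemma 2 with $s=Mt$, where $1\le M\le\log n$, and with $A$ so large that $s^A=o(t^\kappa\varepsilon)$. Split

$$
\sum_lE\{h_{l_1}\cdots h_{l_{m-1}}1(J_l\cap I_{l_m})\}=\Sigma_1+\Sigma_2+\Sigma_3. \tag{19}
$$

Here $\Sigma_1$ is the part where $l_m<N$ and $G_{l_m}$ holds, $\Sigma_2$ is the part where $l_m<N$ and $G_{l_m}$ fails, and $\Sigma_3$ is the part where $l_m=N$. Only $\Sigma_1$ is present when $N=\infty$.

The *$R$-core* is the part of $\Sigma_1$ where $l=(1,\ldots,m)$ and, in addition, $a\in[1/R,R]$ in Model B or $\sigma\le R/\log n$ in Model PY.

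**Lemma 5.** *Uniformly in $1\le M\le\log n$, we have $\Sigma_1\le CM^C\varepsilon$, $\Sigma_2\le M^C\,o(\varepsilon+\varepsilon_N)$ and*

$$
\Sigma_3\le o(\varepsilon)+C\varepsilon_N\int_0^\infty\tau^{\omega-1}e^{-c\tau/M}\,d\tau . \tag{20}
$$

*In (20) the first term accounts for $a\ge\frac12$, and the integral for $a<\frac12$ through $\tau=a\Lambda$. For fixed $M$, the part of $\Sigma_1/\varepsilon$ outside the $R$-core tends to zero as $n\to\infty$ and then $R\to\infty$.*

*Proof. The sum $\Sigma_1$.* Given $a$, the event $J_l$ is independent of $I_{l_m}$ and $G_{l_m}$. In Model B, (15) gives $\mathrm{pr}(J_l\mid a)\le Cn^{-c\bar a(l_m-m)}$, and

$$
\sum_ln^{-c\bar a(l_m-m)}=(1-n^{-c\bar a})^{-m}\le\Big(1+\frac1{c\bar a\log n}\Big)^m .
$$

By (11) and (17), the contribution given $a$ is at most $Cx(1+a)^C$. This is integrable under the gamma prior, which proves the bound and disposes of $a\notin[1/R,R]$. For $a\ge1/R$, the displayed sum without its term $l=(1,\ldots,m)$ tends to zero uniformly.

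In Model PY we have $\sum_lh_{l_1}\cdots h_{l_m}\mathrm{pr}(J_l\mid a)\le C$. For $\sigma\ge\frac12$ this follows from (11). For $\sigma<\frac12$, (15) with a small fixed $y$ gives $\mathrm{pr}(J_l\mid a)\le Cl_m^{-m-1}$, which is summable over $l$. Hence

$$
\Sigma_1\le C\int_0^1x^{\min(\theta+\sigma,\beta)}\,d\sigma\le Cx^\theta/\log n .
$$

The range $\sigma>R/\log n$ contributes at most $Ce^{-cR}x^\theta/\log n+Cx^\beta$. In the remaining range $\mathrm{pr}(J_l\mid a)\to0$ uniformly for each $l$ with $l_m>m$, and dominated convergence applies to the sum over $l$.

*The sums $\Sigma_2$ and $\Sigma_3$ for $a\ge\frac12$.* Put $U_l=\sum_{k<N,\,k\notin l}V_kq_k$. The sticks of a block sum to less than $\frac32$, so every event in $\Sigma_2$ or $\Sigma_3$ implies $U_l\le2L+1$. This has probability at most $Ce^{-cN}$ by (15). To see this, take $y=1$ in Model B. In Model PY take $y=y_0/N$ with $y_0$ large, and note that $\Lambda(y)\ge c(N/y_0)\log y_0$ by (5). The total contribution is at most $CN^me^{-cN}$, which is $o(\varepsilon)$ because $N/\log n\to\infty$.

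*The sum $\Sigma_3$ for $a<\frac12$.* Here $\mathrm{pr}(J_l\mid a)\le Ce^{-ca\Lambda/M}$ by (15). The sum of $h_{l_1}\cdots h_{l_{m-1}}$ over $l$ is at most $C(Na)^{m-1}$ in Model B and $Ca^{m-1}$ in Model PY. Integration against the hyperprior gives (20).

*The sum $\Sigma_2$ for $a<\frac12$.* Write $k=l_m$. In Model B, apply (12) with $\gamma=\frac14$, and then (6) conditionally on the later sticks. This gives

$$
\mathrm{pr}(I_k\cap G_k^c\mid a)\le Cax^{1/4}\,\mathrm{pr}(G_k^c\mid a).
$$

Since $\mathrm{pr}(J_l\cap G_k^c\mid a)\le\mathrm{pr}(U_l\le2L+1\mid a)\le Ce^{-caN}$, the contribution is at most

$$
Cx^{1/4}N^m\int_0^{1/2}a^{m+\nu-1}e^{-caN}\,da\le Cx^{1/4}N^{-\nu}=o(\varepsilon_N).
$$

In Model PY put $\rho=(1-V_k)\rho_1\cdots\rho_L$. By (12) and (16), $E(\rho^{-\theta-1/4}\mid a,\,V_k\ge\delta)\le C$. On $G_k^c$ all labels strictly between $k$ and $N$ lie in the first $L$ blocks, so

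$$
(1-V_k)Q_{k+1}\ge\rho\sum_{k<j<N}V_jq_j .
$$

Thus $J_l\cap I_k\cap G_k^c$ implies $U_l\le2x/\rho$. If $2^{-i-1}<\rho\le2^{-i}$, it follows that $U_l\le y_i=2^{i+2}x$.

Fix $\gamma\in(\theta,\theta+\frac14)$ with $\gamma\ne m+1$. Given $a$ and $V_k\ge\delta$, the probability that $\rho\le2^{-i}$ and $U_l\le y_i$ is at most

$$
C\min\{2^{-i(\theta+1/4)},\,e^{-ca\Lambda(y_i)}\}\le C2^{-i\gamma}e^{-c'a\Lambda(y_i)}
$$

for some $c'>0$. Since $\sum_lh_{l_1}\cdots h_{l_m}\le Ca^m$, the contribution is at most

$$
C\sum_{i\ge0}2^{-i\gamma}\min\{1,\Lambda(y_i)^{-m-1}\}\le C\{\Lambda(x)^{-m-1}+x^\gamma\}. \tag{21}
$$

For $\gamma>m+1$, this inequality follows from $\Lambda(y_i)\ge2^{-i-2}\Lambda(x)$. For $\gamma<m+1$, treat the cases $y_i\le1/N$ and $1/N<y_i\le1$ in (5) to obtain

$$
1/\Lambda(y_i)\le C\{(1+i)/\Lambda(x)+y_i\}\qquad(y_i\le1),
$$

and use $\sum_i2^{-i\gamma}\min(1,y_i^{m+1})\le Cx^\gamma$. Finally, $\Lambda(x)^{-m-1}\le CM^{m+1}\varepsilon_N/\Lambda$, where $\Lambda\to\infty$, and $x^\gamma=o(\varepsilon)$. Hence (21) has the required size. □

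### 4·4. *Proofs of the theorems*

By Lemmas 2, 4 and 5, condition (7) holds with $\zeta_n=t^\kappa(\varepsilon+\varepsilon_N)$. Call an event *negligible* if it satisfies the hypothesis of Lemma 1(a), so that its posterior probability vanishes. We now keep $M$ fixed and let constants depend on it.

We check negligibility in two ways. An event $F$ is negligible if $F\cap\Omega_l\subset F_l$, with $F_l$ as in Lemma 2, and inserting the $F_l$ reduces (19) to $o(\varepsilon+\varepsilon_N)$. An event is also negligible if, outside a negligible set of values of $(a,V,Z)$, its conditional probability tends to zero uniformly.

*Proof of Theorem 1.* Part (c) follows from the last assertion of Lemma 5.

For the other parts, let $F'$ be determined by the sticks after $m$. On the $R$-core, (12), (17) and Hölder's inequality give

$$
\mathrm{pr}(I_m\cap G_m\cap F'\mid a)\le C_Rx^bE(Q_{m+1}^{-b};G_m\cap F'\mid a)\le C_Rx^b\,\mathrm{pr}(F'\mid a)^{1-b/\beta}.
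$$

Suppose that $\mathrm{pr}(F'\mid a)\to0$ uniformly on each core. By Lemma 5, inserting $F'$ in the term $l=(1,\ldots,m)$ then reduces $\Sigma_1$ to $o(\varepsilon)$.

For (a), take $F'=\{\prod_{m<k<N}(1-V_k)>n^{-2}\}$. Markov's inequality gives

$$
\mathrm{pr}(F'\mid a)\le n^2\exp\Big(-\sum_{m<k<N}\frac a{a+b_k}\Big).
$$

On a core the sum is at least $c_RN$ in Model B, and at least $c_R(\log n)\log(N/\log n)$ in Model PY. Hence $F'$ is negligible. Outside $F'$, the conditional probability that some $K_i\ge N$ is at most $1/n$. This proves (a), and also the upper bound in (b).

For the lower bound let $k_n=o(\log n)$ be positive integers. Let $F'$ be the event that

$$
\min_{m<k\le m+k_n}V_k<n^{-1/20}\qquad\text{or}\qquad\prod_{m<k\le m+k_n}(1-V_k)<n^{-1/20}.
$$

On a core, the parameters of these sticks lie in a compact subset of $(0,\infty)^2$. A union bound, and Markov's inequality applied to $-\sum\log(1-V_k)$, show that $\mathrm{pr}(F'\mid a)\to0$ uniformly. The event $1-V_m\le n^{-5/8}$ contributes at most $C_Rn^{-5b/8}=o(\varepsilon)$ to the core.

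On $\Omega_{(1,\ldots,m)}$ and outside these two events, $k_n$ of the weights are at least $\delta n^{-5/8-1/10}\ge n^{-3/4}$. The corresponding atoms are all sampled with conditional probability at least $1-k_n\exp(-n^{1/4})$. Since $H$ is nonatomic, $\{T_n<k_n\}$ is negligible. □

*Proof of Theorems 2 and 3.* In both theorems the stated condition for $\Delta_N\to0$ is $\varepsilon_N/\varepsilon\to0$, and the stated condition for $\Delta_N\to1$ is $\varepsilon_N/\varepsilon\to\infty$.

Suppose first that $\varepsilon_N/\varepsilon\to0$. Then $\Sigma_2+\Sigma_3=o(\varepsilon)$, so the proof of Theorem 1(a) applies to $\pi_N$ as well. Both posteriors give probability tending to one to $\{\max_iK_i<N\}$. Conditionally on this event they give the same law to $(a,Y_1,\ldots,Y_n)$. Hence $\Delta_N\to0$.

Suppose next that $\varepsilon_N/\varepsilon$ is bounded away from zero along a subsequence. By Lemmas 4 and 1(b), $1/\pi_N(a\le1/\Lambda\mid X)=O_p(1)$ along it. By Theorem 1(c), $\pi_\infty(a\le1/\Lambda\mid X)\to0$. Thus $\Delta_N$ does not tend to zero.

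Finally suppose that $\varepsilon_N/\varepsilon\to\infty$. By Lemma 5, only the part of $\Sigma_3$ with $a<\frac12$ matters. For any $A_n\to\infty$, the integral in (20) over $\tau\notin[1/A_n,A_n]$ tends to zero. Hence $a$ is of order $1/\Lambda$ under the truncated posterior. The event $\{a\le\Lambda^{-1/2}\}$ then separates the two posteriors, and $\Delta_N\to1$.

It remains to show that $T_n$ is of order $r_n=\Lambda(1/n)/\Lambda$. Note that $r_n\ge1$, and that $r_n\le2$ in Model B. Given the sticks, $T_n$ is a sum of negatively correlated indicators. Its variance is therefore at most its mean, which is within constant factors of $\sum_k\min(1,np_k)$. On $\Omega_l$ with $l_m=N$, this last sum lies between $\delta O_l$ and $m+O_l$, where

$$
O_l=\sum_{k<N,\ k\notin l}\min(1,nV_k).
$$

For the upper bound, apply (13) to each term of $O_l$, and apply (15) to the sum defining $J_l$ with that term omitted. This gives

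$$
\mathrm{pr}(J_l,\ O_l>A_n^{1/2}r_n\mid a)\le CA_n^{-1/2}\tau e^{-c\tau},\qquad\tau=a\Lambda .
$$

The resulting contribution to $\Sigma_3$ is $o(\varepsilon_N)$. By Markov's inequality, $\{T_n>A_nr_n\}$ is negligible.

For the lower bound we may assume that $r_n>A_n$, since $T_n\ge1$. We may also discard the range $\tau<A_n^{-1/2}$. In the remaining range, (14) and the inequality $\lambda_k(1/n)\le2\Lambda$ give

$$
E(O_l\mid a)\ge\sum_{k<N,\ k\notin l}\big[1-\exp\{-ca\lambda_k(1/n)\}\big]\ge c_2A_n^{-1/2}r_n\to\infty
$$

for a constant $c_2>0$. The conditional variance of $O_l$ is at most its mean. Hence

$$
\mathrm{pr}(J_l,\ O_l<\tfrac12c_2A_n^{-1/2}r_n\mid a)\le C\min(A_n^{-1/2},e^{-c\tau}),
$$

and the contribution to $\Sigma_3$ is again $o(\varepsilon_N)$, by dominated convergence. Chebyshev's inequality for $T_n$ now shows that $\{T_n<r_n/A_n\}$ is negligible. □

## 5. Discussion

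The failure described by Theorems 2 and 3 concerns the hyperparameter and the clustering. The proof of Lemma 1 shows that $D(P)=O_p(n^{-1/2})$ under both posteriors, so the weights and locations of the true components are recovered at the usual rate in either case. A good fit is therefore no evidence that the truncation is adequate.

The diagnostic of Ishwaran & Zarepour (2000) evaluates the mean tail probability at the sampled hyperparameter, which in Model B is $(1+\alpha)^{1-N}$. When $N/\log n\to\infty$ and $N/N^*\to0$, Theorem 2 shows that it tends to one, so a chain in equilibrium does give a warning. The natural response is to increase $N$, and this is a very expensive cure. Drawing $V_N$ as in § 2·2 removes the problem at the cost of one more beta variable per iteration.

The results are asymptotic and concern the target distributions, not the mixing of the samplers. For the $\mathrm{Ga}(2,2)$ prior and three components used by Ishwaran & Zarepour, $N^*=n^{1/4}(\log n)^{-2}$, and nothing here conflicts with their experiment at $n=45$ and $N=250$. The effect is strongest for small $\nu$ or large $\theta$. We have not treated an unknown kernel variance, a random $\theta$ or a true mixing distribution with infinite support.

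## References

Arbel, J., De Blasi, P. & Prünster, I. (2019). Stochastic approximations to the Pitman–Yor process. *Bayesian Anal.* **14**, 1201–19.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Campbell, T., Huggins, J. H., How, J. P. & Broderick, T. (2019). Truncated random measures. *Bernoulli* **25**, 1256–88.

Gassiat, E. & van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Am. Math. Soc.* **366**, 1047–72.

Ghosal, S., Ghosh, J. K. & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–31.

Griffin, J. E. (2016). An adaptive truncation method for inference in Bayesian nonparametric models. *Statist. Comp.* **26**, 423–41.

Ishwaran, H. & James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Am. Statist. Assoc.* **96**, 161–73.

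Ishwaran, H. & Zarepour, M. (2000). Markov chain Monte Carlo in approximate Dirichlet and beta two-parameter process hierarchical models. *Biometrika* **87**, 371–90.

Kalli, M., Griffin, J. E. & Walker, S. G. (2011). Slice sampling mixture models. *Statist. Comp.* **21**, 93–105.

Li, X. & Campbell, T. (2021). Truncated simulation and inference in edge-exchangeable networks. arXiv:2005.08136.

Miller, J. W. & Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15**, 3333–70.

Pitman, J. & Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Prob.* **25**, 855–900.

Rousseau, J. & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc.* B **73**, 689–710.

Teh, Y. W., Kurihara, K. & Welling, M. (2008). Collapsed variational inference for HDP. In *Advances in Neural Information Processing Systems* **20**.
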